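\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbf{P}}
\def\dd{\mathrm{d}}
\def\td{\theta_{\mathrm{TD}}}
\def\D{\mathcal{D}}
\def\T{\mathcal{T}}

\begin{document}

\title{On the Geometries in which\\ Temporal-Difference Learning Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study temporal-difference (TD) learning with linear function approximation when each update is multiplied by a positive definite gain matrix $K(\theta)$ that depends smoothly on the parameter. Mirror-descent TD, parameter-dependent stepsizes, and nonlinear reparameterizations of a linear model all have mean ODEs of this form. Mirror-descent TD is known to converge whenever the mean TD matrix is negative definite, and in particular on every on-policy problem. We determine all gains with this property, in every dimension.

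They form exactly two families. Up to a positive scalar function, the metric $K^{-1}$ is either a Hessian, which gives mirror descent, or a Monge metric, meaning that the length of a vector does not change when the vector slides along its own line. In dimension three or more, the second family contains convergent TD methods that are not mirror descent under any change of time. Every gain outside the two families has a periodic orbit on a finite on-policy problem whose value function is exactly representable. For the stochastic iterates, we prove that a well-conditioned gain that varies slowly at infinity gives almost sure convergence on all on-policy problems if and only if it belongs to the mirror-descent family.
\end{abstract}

\tableofcontents

\section{Introduction}

We consider policy evaluation by temporal-difference (TD) learning in finite Markov chains with discounted rewards. With linear function approximation, the expected TD update at the parameter $\theta\in\R^d$ is $C(\theta-\td)$, where $\td$ is the TD solution. In the on-policy case $C$ is negative definite, though usually not symmetric, and this is why TD converges \cite{TV97}.

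Gradient descent decreases its objective in any Riemannian metric. TD is not a gradient method, so its convergence can depend on the metric in which the update is taken. Mahadevan and Liu \cite{ML12} proposed to take the update in the geometry of a mirror map. Yu \cite[Theorem 4.2]{Yu17} proved that a constrained version of this mirror-descent TD algorithm converges whenever $C$ is negative definite. For a smooth mirror map $\psi$, its mean ordinary differential equation (ODE) away from the constraint is
\begin{equation}\label{eq-ode}
 \dot\theta=K(\theta)\,C(\theta-\td),
\end{equation}
with $K=(\nabla^2\psi)^{-1}$. Other gains $K$ arise when stepsizes depend on the parameter, or when $\theta$ is a nonlinear function of the weights being trained.

We ask for the converse of Yu's theorem: \emph{for which gains does TD converge on every problem?} We answer this question for all smooth symmetric positive definite gains. The results are as follows.
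\begin{itemize}
\item There are exactly two families of such gains (Theorem~\ref{thm-main}). After multiplication by a positive scalar function, the metric $g=K^{-1}$ must either be a Hessian or satisfy $\partial_v g(v,v)=0$ for all vectors $v$.
\item For $d\ge3$ the second family is not contained in the first. It includes rank-one modifications of ordinary TD (Example~\ref{ex-monge}).
\item Any other gain makes (\ref{eq-ode}) cycle on a finite on-policy problem with no approximation error. Whether this happens is decided by an explicit expression in the first two derivatives of $g$, given in (\ref{eq-kappa}).
\item If $K$ and $K^{-1}$ are bounded and $\|\nabla K(\theta)\|=O(1/|\theta|)$, the unconstrained stochastic iterates converge almost surely on every on-policy problem if and only if $K$ is in the first family (Theorem~\ref{thm-as}).
\end{itemize}

The two families have a simple explanation. Along the Euclidean flow of a monotone mapping, both the distance to the solution and the speed are nonincreasing; these facts are recalled in the minimax analysis of \cite[Section 4.2.1]{Yu17}. The first family retains a version of the first property, and the second family retains the second. The main work is to show that there is no third possibility, without assuming that a Lyapunov function of any particular form exists.

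The closest earlier results are sufficient conditions and individual counterexamples. Tsitsiklis and Van Roy \cite{TV97} gave a nonlinear model on which on-policy TD diverges. Ollivier \cite{Oll18} showed that TD is a gradient method for reversible chains. Brandfonbrener and Bruna \cite{BB20} proved convergence of the mean ODE when the conditioning of the model is good enough relative to the irreversibility of the chain. Recent work removes the projections from the gradient-based algorithms of \cite{Yu17}, in the Euclidean geometry \cite{LCZ25,MCLZ26}.

Outside TD learning, Alvarez, Bolte and Brahic \cite{ABB04} characterized Hessian metrics as those in which every field $\theta\mapsto\theta-p$ is a gradient. That result says when the usual Lyapunov function exists, and leaves open when the flow converges. Mertikopoulos and Sandholm \cite{MS18} proved convergence of Hessian dynamics in strictly contractive games. Hofbauer and Sandholm \cite{HS09} showed by example that game dynamics without an integrability property can cycle in such games. The relation between general metrics, reparameterization and mirror descent is studied in \cite{GWS21,LWLA22}, and the use of a scalar factor to make a metric Hessian appears in \cite{Azu21}.

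The metrics of our second family are classical in geometry, where they are called Monge metrics or Killing tensors of flat space \cite{FPV14,Tho86}. Using the speed as a Lyapunov function is Krasovskii's method, and our construction of cycles uses a focal-value calculation and a singular perturbation, which are also classical techniques. To our knowledge, the convergence of TD in Monge metrics, the classification, and the geometric theorem behind it (Theorem~\ref{thm-sections}) are new.

Section~\ref{sec-prel} introduces the algorithm and the two families. Section~\ref{sec-ode} proves convergence of the mean ODE within the families and constructs cycles. Section~\ref{sec-class} proves the classification. Section~\ref{sec-as} treats the stochastic iterates, and Section~\ref{sec-disc} discusses the scope of the results.

\section{Preliminaries}\label{sec-prel}

Throughout, $d\ge2$; in dimension one every metric is a Hessian. We write $|\cdot|$ for the Euclidean norm. A matrix $C$ is called negative definite if $\langle v,Cv\rangle<0$ for all $v\ne0$, whether or not it is symmetric. ``Smooth'' means $C^\infty$, and $c$ denotes a positive constant that may change from line to line.

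\subsection{Problem Setup and the Algorithm}

Fix $\lambda\in[0,1)$. An \emph{on-policy problem} consists of an irreducible finite Markov chain $\{S_n\}$ with transition matrix $P$, a discount factor $\gamma\in(0,1)$, rewards $r(s,s')$, and feature vectors $\phi(s)\in\R^d$ that span $\R^d$. Let $\Phi$ be the matrix with rows $\phi(s)^\top$, and let $\Xi$ be the diagonal matrix of stationary probabilities.

Let $\Omega\subset\R^d$ be open and convex. A \emph{gain} is a smooth map $K$ from $\Omega$ to the symmetric positive definite matrices. TD($\lambda$) with gain $K$ is the recursion
\begin{equation}\label{eq-alg}
 \theta_{n+1}=\theta_n+\alpha_nK(\theta_n)\,e_n\,\delta_n(\theta_n),
\end{equation}
where $e_0=\phi(S_0)$ and
\[
 e_n=\gamma\lambda e_{n-1}+\phi(S_n),\qquad
 \delta_n(\theta)=r(S_n,S_{n+1})+\big(\gamma\phi(S_{n+1})-\phi(S_n)\big)^\top\theta .
\]
Its mean ODE is (\ref{eq-ode}), with
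\begin{equation}\label{eq-C}
 C=\Phi^\top\Xi\,(I-\gamma\lambda P)^{-1}(\gamma P-I)\,\Phi .
\end{equation}
This matrix is negative definite \cite{TV97}. Off-policy TD has a mean ODE of the same form, with $P$ the target chain and $\Xi$ determined by the behavior chain. In that case negative definiteness is an assumption \cite[Assumption 4.2]{Yu17}.

If $\theta=\chi(w)$ for a diffeomorphism $\chi$, and TD is run on the weights $w$ by the chain rule, then the mean ODE for $\theta$ is again (\ref{eq-ode}), with $K=D\chi\,D\chi^\top$.

\subsection{Two Families of Metrics}

We call $g=K^{-1}$ the \emph{metric}. We write $g_\theta(v,w)=v^\top g(\theta)w$, and $\partial_ug(v,w)$ for the derivative of this quantity with respect to $\theta$ in the direction $u$, with $v$ and $w$ fixed. The metric is
\begin{itemize}
\item \emph{Hessian} if $g=\nabla^2\psi$ for some function $\psi$;
\item \emph{Monge} if $\partial_vg(v,v)=0$ at all points and for all $v$.
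\end{itemize}
It is \emph{conformally Hessian}, or \emph{conformally Monge}, if $fg$ has the corresponding property for some smooth $f:\Omega\to(0,\infty)$. The factor $f$ changes the speed of the solutions of (\ref{eq-ode}) but not their orbits. Thus conformally Hessian metrics give mirror descent up to a change of time.

\subsubsection{Differential criteria}

Define
\[
 A(u,v;w)=\partial_ug(v,w)-\partial_vg(u,w),\qquad q(v)=\partial_vg(v,v).
\]
With $(g^{ij})=g^{-1}$ and summation over repeated indices, define 1-forms $\tau$ and $\eta$ by
\begin{equation}\label{eq-forms}
 \tau_k=\frac{g^{ij}(\partial_kg_{ij}-\partial_jg_{ik})}{d-1},\qquad
 \eta_k=\frac{g^{ij}(\partial_kg_{ij}+2\partial_jg_{ik})}{d+2}.
\end{equation}
We shall use the following two conditions at a point of $\Omega$:
\begin{align}
 A(u,v;w)&=\tau(u)g(v,w)-\tau(v)g(u,w)&&\text{for all }u,v,w, \tag{H}\\
 q(v)&=\eta(v)\,g(v,v)&&\text{for all }v. \tag{M}
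\end{align}
If (H) or (M) holds with some 1-form, then taking a trace, after polarizing in the case of (M), shows that the form is the one in (\ref{eq-forms}). Let $W_g$ be the left side of (H) minus the right side. Its $g$-trace over the last two arguments is zero.

\begin{lem}\label{lem-crit}\hfill
\begin{itemize}
\item[\rm(i)] $g$ is conformally Hessian if and only if {\rm(H)} holds on $\Omega$ and $\dd\tau=0$.
\item[\rm(ii)] $g$ is conformally Monge if and only if {\rm(M)} holds on $\Omega$ and $\dd\eta=0$.
\item[\rm(iii)] $W_{fg}=fW_g$ for every smooth $f>0$.
\item[\rm(iv)] If $d=2$, then {\rm(H)} always holds, and $4\eta+2\tau=3\,\dd\log\det g$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\ell=\dd\log f$. Replacing $g$ by $fg$ replaces $A$ and $q$ by
\[
 f\big[A(u,v;w)+\ell(u)g(v,w)-\ell(v)g(u,w)\big],\qquad f\big[q(v)+\ell(v)g(v,v)\big],
\]
and adds $\ell$ to both $\tau$ and $\eta$. This proves (iii). Closed 1-forms on a convex set are exact. Applying this fact twice shows that a metric is Hessian exactly when $A=0$, and applying it to $\tau$ or $\eta$ gives (i) and (ii).

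If $d=2$ and $u_1,u_2$ is a basis, the covector $A(u_1,u_2;\cdot)$ is a linear combination of $g(u_2,\cdot)$ and $g(u_1,\cdot)$. This is (H). The last identity follows from (\ref{eq-forms}) and $g^{ij}\partial_kg_{ij}=\partial_k\log\det g$.
\end{proof}

\begin{lem}\label{lem-monge}
A Monge metric $h$ on an open convex set is a polynomial in $\theta$ of degree at most two. This polynomial satisfies
\begin{equation}\label{eq-slide}
 h_\theta(\theta-p,\theta-p)=h_p(\theta-p,\theta-p)\qquad\text{for all }\theta,p\in\R^d .
\end{equation}
If $fh$ is also Monge on that set, then $f$ is constant.
\end{lem}

\begin{proof}
By definition $h(v,v)$ is constant along lines with direction $v$, which gives (\ref{eq-slide}) on the convex set. Take the Hessian of both sides with respect to $p$ at a fixed point. The left side becomes $2h(\theta)$, and the right side becomes a polynomial in $\theta$ of degree at most two. Then (\ref{eq-slide}) is a polynomial identity, so it holds everywhere. If $fh$ is Monge, then $(\partial_vf)\,h(v,v)=0$ for all $v$.
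\end{proof}

\begin{example}\label{ex-monge}
Let $L$ be skew-symmetric, let $a\in\R^d$, and put $m(\theta)=L\theta+a$. The gain
\[
 K(\theta)=I-\frac{m(\theta)m(\theta)^\top}{1+|m(\theta)|^2}
\]
has metric $g_\theta(v,v)=|v|^2+\langle m(\theta),v\rangle^2$, which is Monge because $\langle Lv,v\rangle=0$. If $L$ has $O(d)$ nonzero entries, a step of (\ref{eq-alg}) costs $O(d)$ operations.

Take $d\ge3$ and $m(\theta)=(-\theta_2,\theta_1,1,0,\dots,0)$. At $\theta=0$ the first three coordinate vectors $u_1,u_2,u_3$ are $g$-orthogonal, while $A(u_1,u_2;u_3)=2$. So (H) fails, and $g$ is not conformally Hessian.
\end{example}

\subsubsection{Plane sections}

Let $\Pi$ be the affine plane through $\theta\in\Omega$ spanned by independent vectors $u,v$. Restricting $g$ gives a two-dimensional metric $g^\Pi$ on $\Pi\cap\Omega$, with its own forms $\tau^\Pi$ and $\eta^\Pi$. Define
\[
 \kappa_\theta(u,v)=\dd\tau^\Pi(u,v).
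\]
By Lemma~\ref{lem-crit}(i) and (iv), $\kappa\equiv0$ if and only if every plane section of $g$ is conformally Hessian.

Choose affine coordinates in which $g(\theta)=I$ and $\Pi$ is spanned by the first two coordinate vectors $u_1,u_2$. Differentiating $\tau^\Pi_k=\partial_k\log\det g^\Pi-(g^\Pi)^{ij}\partial_jg_{ik}$ gives
\begin{equation}\label{eq-kappa}
 \kappa_\theta(u_1,u_2)=-\sum_{i=1}^2\big(\partial_1\partial_ig_{i2}-\partial_2\partial_ig_{i1}\big)
 +\sum_{i,j=1}^2\big(\partial_1g_{ij}\,\partial_jg_{i2}-\partial_2g_{ij}\,\partial_jg_{i1}\big).
\end{equation}

\section{Convergence Analyses I: The Mean ODE}\label{sec-ode}

This section contains two results:
\begin{itemize}
\item convergence in both families: Proposition~\ref{prop-suff};
\item a cycling on-policy problem whenever $\kappa\not\equiv0$: Proposition~\ref{prop-cycle}.
\end{itemize}

\subsection{Convergence in the Two Families}

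\begin{prop}\label{prop-suff}
Let $g$ be conformally Hessian or conformally Monge. Let $G:\Omega\to\R^d$ be continuously differentiable, with negative definite Jacobian $DG$ everywhere, and let $G(\bar\theta)=0$.
\begin{itemize}
\item[\rm(i)] The point $\bar\theta$ is asymptotically stable for $\dot\theta=K(\theta)G(\theta)$. Every solution that stays in a compact subset of $\Omega$ converges to it.
\item[\rm(ii)] If $\Omega=\R^d$ and $G(\theta)=C(\theta-\bar\theta)$, then $\bar\theta$ is globally asymptotically stable.
\end{itemize}
\end{prop}

\begin{proof}
Both statements depend only on the oriented orbits. We may therefore assume that $g$ itself is Hessian or Monge, and that $\bar\theta=0$. Integrating $DG$ along a segment gives $\langle\theta,G(\theta)\rangle<0$ for $\theta\ne0$.

\smallskip\noindent\emph{Monge case.}
Let $E=G^\top g^{-1}G$, so that $E=g(\dot\theta,\dot\theta)$ along solutions. Differentiating $g\dot\theta=G$ and taking the inner product with $\dot\theta$ gives
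$g(\dot\theta,\ddot\theta)+q(\dot\theta)=\langle\dot\theta,DG\,\dot\theta\rangle$. Since $q=0$,
\[
 \dot E=2g(\dot\theta,\ddot\theta)+q(\dot\theta)=2\langle\dot\theta,DG\,\dot\theta\rangle<0\qquad(\theta\ne0).
\]
Thus $E$ is a strict Lyapunov function, which proves (i). In case (ii), the Cauchy--Schwarz inequality and (\ref{eq-slide}) give
\[
 c|\theta|^2\le|\langle\theta,C\theta\rangle|\le g_\theta(\theta,\theta)^{1/2}E(\theta)^{1/2}=g_0(\theta,\theta)^{1/2}E(\theta)^{1/2}.
\]
Hence $E(\theta)\ge c|\theta|^2$, and all solutions are bounded.

\smallskip\noindent\emph{Hessian case.}
Let $g=\nabla^2\psi$ with $\psi(0)=0$ and $\nabla\psi(0)=0$. We use the standard Lyapunov function of mirror descent, as in \cite[Section 4.1.2]{Yu17}:
\begin{equation}\label{eq-D}
 D(\theta)=\langle\nabla\psi(\theta),\theta\rangle-\psi(\theta)=\int_0^1t\,\theta^\top\nabla^2\psi(t\theta)\,\theta\,dt .
\end{equation}
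It increases strictly along rays, and $\dot D=\langle\theta,G(\theta)\rangle$. This proves (i).

In case (ii), $\dot D\le-c|\theta|^2$, so $\int|\theta|^2dt<\infty$ over the forward interval of existence. If that interval is infinite, then $\liminf|\theta(t)|=0$. It follows that $D(\theta(t))\to0$, and hence that $\theta(t)\to0$.

It remains to exclude $|\theta(t)|\to\infty$ as $t\uparrow t_*<\infty$. Put $y(t)=\nabla\psi(\theta(t))$. Since $\dot y=C\theta$ is integrable, $y(t)$ has a limit $y_*$. Consider the closed convex cone
\[
 N=\big\{v:\ \langle y_*-\nabla\psi(p),v\rangle\ge0\ \text{ for all }p\in\R^d\big\}.
\]
The range of $\nabla\psi$ contains a ball about $0$, so $\langle y_*,v\rangle\ge c|v|$ on $N$. By monotonicity of $\nabla\psi$, every limit point of $\theta(t)/|\theta(t)|$ lies in $N$. Thus the projection $v(t)$ of $\theta(t)$ on $N$ satisfies $\theta(t)-v(t)=o(|\theta(t)|)$.

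Let $m(t)=\int_t^{t_*}v(s)\,ds\in N$. Taking the inner product with $y_*$ shows that $|m(t)|\ge c\int_t^{t_*}|v(s)|\,ds>0$. Therefore $y_*-y(t)=Cm(t)+o(|m(t)|)$, and
\[
 0\le\langle y_*-y(t),m(t)\rangle\le-c|m(t)|^2+o(|m(t)|^2).
\]
This is a contradiction.
\end{proof}

\subsection{Construction of Cycles}

Suppose that $\kappa$ is nonzero at some point and for some plane. We first obtain a cycle in that plane. We then make the other directions strongly contracting, and finally realize the resulting matrix by a Markov chain.

Choose affine coordinates $\theta=(x,z)\in\R^2\times\R^{d-2}$ in which the point is the origin, $g(0)=I$, and the plane is $\Pi=\{z=0\}$. Write $\kappa$ for $\kappa_0(u_1,u_2)\neq0$, and let $\omega$ be its sign. With $Jx=(-x_2,x_1)$, we use the negative definite matrices
\begin{equation}\label{eq-Cb}
 C_0=\omega J-\mu I,\qquad C=\begin{pmatrix}C_0&0\\0&-bI\end{pmatrix},\qquad \mu,b>0 .
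\end{equation}
When $d=2$, everything involving $z$ is omitted. In the next two lemmas we assume that $\Omega=\R^d$ and that $k_0I\preceq K\preceq k_1I$ for some $k_0,k_1>0$.

\subsubsection{The planar equation}

\begin{lem}\label{lem-plane}
There is a smooth function $V$ on $\R^2$, strictly increasing along rays, with the following property. For every small $\epsilon>0$ there are $\mu\in(0,\epsilon]$ and $0<r_0<r_1=\epsilon$ such that, for the ODE
\begin{equation}\label{eq-plane}
 g^\Pi(x)\,\dot x=C_0x,
\end{equation}
\begin{itemize}
\item[\rm(i)] the sets $\D_i=\{|x|\le2\epsilon:V(x)\le V(r_iu_1)\}$ lie in $\{|x|<2\epsilon\}$, with $\dot V<0$ on $\partial\D_0$ and $\dot V>0$ on $\partial\D_1$;
\item[\rm(ii)] a solution with $0<|x(0)|\le\epsilon$ stays in $\{0<|x|<2\epsilon\}$ up to time $3\pi$, and during that time it turns in the direction $\omega$ with angular speed in $[0.9,1.1]$.
\end{itemize}
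\end{lem}

\begin{proof}
Consider the 1-forms $\beta=g^\Pi_x(x,\cdot)$ and $\sigma=x_1\dd x_2-x_2\dd x_1$. We have $\dd\beta(u,v)=A(u,v;x)$. Since (H) holds in the plane, $\dd\beta=\tau^\Pi\wedge\beta$.

Split the linear part of $\tau^\Pi$ into its symmetric and skew-symmetric parts. This gives a function $f>0$, with $f(0)=1$ and $\log f$ a quadratic polynomial, such that
\[
 \tau^\Pi=-\dd\log f+\tfrac\kappa2\,\sigma+O(|x|^2).
\]
Since $\beta=x_1\dd x_1+x_2\dd x_2+O(|x|^2)$, it follows that
\[
 \dd(f\beta)=p(x)\,\dd x_1\wedge\dd x_2,\qquad p(x)=-\tfrac\kappa2|x|^2+O(|x|^3).
\]
The homotopy formula in the Poincar\'e lemma yields $f\beta=\dd V+\rho\,\sigma$, where
\begin{align*}
 V(x)&=\int_0^1t\,f(tx)\,g^\Pi_{tx}(x,x)\,dt=\tfrac12|x|^2+O(|x|^3),\\
 \rho(x)&=\int_0^1t\,p(tx)\,dt=-\tfrac\kappa8|x|^2+O(|x|^3).
\end{align*}
The function $V$ increases along rays because $\langle\nabla V(x),x\rangle=f(x)g^\Pi_x(x,x)$.

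Along (\ref{eq-plane}) we have $\beta(\dot x)=-\mu|x|^2$ exactly. Uniformly in $\mu\in[0,1]$, we also have
\[
 \sigma(\dot x)=\omega|x|^2+O(|x|^3),\qquad \langle x,\dot x\rangle=-\mu|x|^2+O(|x|^3).
\]
These two estimates give (ii) when $\epsilon$ is small and $\mu\le\epsilon$. Moreover,
\begin{equation}\label{eq-Vdot}
 \dot V=f\beta(\dot x)-\rho\,\sigma(\dot x)=-\mu f(x)|x|^2+\tfrac{|\kappa|}8|x|^4+O(|x|^5).
\end{equation}
For small $\epsilon$, the right side is positive on $\partial\D_1$ when $\mu=0$, and hence for some $\mu\in(0,\epsilon]$. With this $\mu$ fixed, it is negative on $\partial\D_0$ when $r_0$ is small enough.
\end{proof}

\subsubsection{The remaining directions}

Let $F^t$ denote the flow of $\dot\theta=K(\theta)C\theta$. The second part of the next lemma will be used in Section~\ref{sec-as}.

\begin{lem}\label{lem-embed}
Let $\epsilon$ and $\mu$ be as in Lemma~\ref{lem-plane}. For all sufficiently large $b$, the following hold.
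\begin{itemize}
\item[\rm(i)] There is a nonconstant periodic solution in $\{|\theta|<3\epsilon\}$.
\item[\rm(ii)] There are a set $\T$ with nonempty interior and a number $\delta>0$ such that, for every $\theta\in\T$, we have $|F^t(\theta)|\ge2\delta(1+|\theta|)$ for $t\in[0,2]$, and the closed ball of radius $\delta(1+|\theta|)$ about $F^t(\theta)$ lies in $\T$ for $t\in[1,2]$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{An invariant cone.} Since $\|C_0\|\le2$,
\[
 |\dot\theta|\le k_1(2|x|+b|z|),\qquad \tfrac{d}{dt}|z|\le-bk_0|z|+2k_1|x|,
\]
where the second derivative is taken from the right. Put $\nu=b|z|/|x|$ and $R=12k_1/k_0$. If $\nu\le R$ and $b\ge R(2+R)$, then
\[
 \dot\nu\le b(2k_1-k_0\nu)+k_1\nu(2+\nu)\le b(3k_1-k_0\nu).
\]
So the cone $\{x\ne0,\ \nu\le R\}$ is forward invariant. For large $b$, solutions in it satisfy $\nu(t)\le R/2$ for $t\ge1$. In the cone we have $|\dot\theta|\le L|x|$, where $L=k_1(2+R)$ does not depend on $b$. In particular,
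\begin{equation}\label{eq-growth}
 e^{-Lt}|x(0)|\le|x(t)|\le e^{Lt}|x(0)| .
\end{equation}

\smallskip\noindent\emph{Approximation by the planar equation.}
The first block of $g\dot\theta=C\theta$ reads
\[
 \dot x=g_{xx}^{-1}C_0x-B\dot z,\qquad B=g_{xx}^{-1}g_{xz}.
\]
Consider initial points in the cone with $|x(0)|\le4\epsilon e^{2L}$, and times $t\le3\pi$. Then $\theta$ and $\dot\theta$ are bounded independently of $b$, and $z=O(1/b)$. Integration by parts gives $\int_0^tB\dot z\,ds=O(1/b)$. By Gronwall's inequality,
\begin{equation}\label{eq-approx}
 x(t)=x^\Pi(t)+O(1/b)
\end{equation}
uniformly, where $x^\Pi$ solves (\ref{eq-plane}) from $x(0)$.

\smallskip\noindent\emph{Proof of (i).}
For $r\in[r_0,r_1]$ and $|\zeta|\le1$, start from $(ru_1,\,Rr\zeta/b)$. Let $\vartheta(t)$ be the angle through which $x$ has turned in the direction $\omega$. For $t\in[\pi,3\pi]$ put
\[
 a_1=V(x(t))-V(ru_1),\qquad a_2=\vartheta(t)-2\pi .
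\]
By Lemma~\ref{lem-plane}, (\ref{eq-approx}) and compactness, the following hold for large $b$: $a_1<0$ when $r=r_0$ and $a_1>0$ when $r=r_1$; $a_2<0$ when $t=\pi$ and $a_2>0$ when $t=3\pi$.

Let $[\,\cdot\,]$ denote projection on the relevant interval. By Brouwer's theorem, the continuous map
\[
 (r,t,\zeta)\mapsto\Big([r-a_1],\ [t-a_2],\ \frac{b\,z(t)}{R\,|x(t)|}\Big)
\]
has a fixed point. The sign conditions force $a_1=a_2=0$ there. Since $V$ increases along rays, $x(t)=ru_1=x(0)$, and then $z(t)=z(0)$. This solution is periodic and nonconstant. It lies in $\{|\theta|<3\epsilon\}$ for large $b$.

\smallskip\noindent\emph{Proof of (ii).}
Let $\T=\{\theta:\ x\notin\operatorname{int}\D_1,\ \nu\le R\}$. On $\T$ we have $|x|\ge c(1+|\theta|)$. By (\ref{eq-growth}), a solution from $\theta\in\T$ has $|x(t)|\ge c(1+|\theta|)$ for $t\le2$.

We claim that $\operatorname{dist}(x(t),\D_1)\ge c(1+|\theta|)$ for $t\in[1,2]$. If $|x(0)|\ge4\epsilon e^{2L}$, then $|x(t)|\ge4\epsilon$, so the distance is at least $|x(t)|/2$. For the remaining compact set of initial values $x(0)$, Lemma~\ref{lem-plane}(i) shows that $x^\Pi(t)$ is at a uniformly positive distance from $\D_1$. The claim then follows from (\ref{eq-approx}). Together with $\nu(t)\le R/2$, these bounds give (ii) for a small $\delta$, which may depend on $b$.
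\end{proof}

\subsubsection{Realization by a Markov chain}

\begin{lem}\label{lem-real}
For each matrix (\ref{eq-Cb}) and each $\td\in\R^d$, there is an on-policy problem with this mean matrix whose value function is exactly $\Phi\td$. The same is true of every matrix congruent to (\ref{eq-Cb}).
\end{lem}

\begin{proof}
Let $m\ge3$ and $\vartheta=2\pi/m$. The state is a pair $(s,j)$. The component $s$ advances by one modulo $m$ at each step. The component $j$ is drawn afresh, uniformly from the signed coordinate vectors of $\R^{d-2}$. Take
\[
 \phi(s,j)=\big(a\cos(\vartheta s),\ -\omega a\sin(\vartheta s),\ \sqrt{b(d-2)}\,j\big).
\]
Expand (\ref{eq-C}) in powers of $\gamma\lambda P$. Because $j$ has mean zero and is drawn independently, the off-diagonal blocks vanish and the lower block is $-bI$. If we identify $\omega J$ with the imaginary unit, the upper block is the complex number
\[
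 \frac{a^2}2\cdot\frac{\gamma e^{i\vartheta}-1}{1-\gamma\lambda e^{i\vartheta}} .
\]
Its imaginary part is positive. The ratio of minus its real part to its imaginary part is
\[
 \frac{1+\gamma^2\lambda-\gamma(1+\lambda)\cos\vartheta}{\gamma(1-\lambda)\sin\vartheta}.
\]
This tends to $\infty$ as $\gamma\downarrow0$, and to $\frac{1+\lambda}{1-\lambda}\tan\frac\pi m$ as $\gamma\uparrow1$. For large $m$ it therefore equals $\mu$ for some $\gamma\in(0,1)$. A choice of $a$ then makes the block equal to $C_0$.

Replacing $\phi$ by $L\phi$ replaces $C$ by $LCL^\top$. Finally, the rewards $r(S,S')=(\phi(S)-\gamma\phi(S'))^\top\td$ have value function $\Phi\td$.
\end{proof}

\begin{prop}\label{prop-cycle}
Let $K$ be any gain on $\Omega$, and suppose that $\kappa_p(u,v)\ne0$ for some $p,u,v$. For every neighborhood of $p$ there is an on-policy problem with value function $\Phi p$ for which (\ref{eq-ode}) has a nonconstant periodic solution in that neighborhood.
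\end{prop}

\begin{proof}
Pass to the coordinates used above. With a cutoff function, extend the restriction of $K$ to a small ball about the origin to a gain on $\R^d$ that equals $I$ outside a larger ball. Apply Lemma~\ref{lem-embed}(i) with $\epsilon$ so small that the periodic solution lies in the small ball. Returning to the original coordinates replaces $C$ by a congruent matrix, which Lemma~\ref{lem-real} realizes.
\end{proof}

\begin{rem}[Off-policy problems with a fixed discount factor]\label{rem-off}
The discount factor in Lemma~\ref{lem-real} is close to $1$ when $\mu$ is small. For off-policy TD(0), any fixed $\gamma\in(0,1)$ suffices. Replace the component $s$ by a two-state chain that always moves to state $2$ under the target policy, and is sampled independently with probabilities $\xi_1,\xi_2$ under the behavior policy. For this chain,
\[
 \Xi(\gamma P-I)=\begin{pmatrix}-\xi_1&\gamma\xi_1\\0&-(1-\gamma)\xi_2\end{pmatrix}.
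\]
If $4(1-\gamma)\xi_2=(1+\mu^2)\gamma^2\xi_1$, its symmetric part is negative definite, with determinant $\mu^2$ times that of its skew-symmetric part. The matrix is then congruent to $C_0$. Thus the cycle occurs at any discount factor within the class of problems covered by \cite[Assumption 4.2]{Yu17}.
\end{rem}

\section{Convergence Analyses II: The Classification}\label{sec-class}

By Proposition~\ref{prop-cycle}, a metric with no cycles has conformally Hessian plane sections. We now determine all metrics with this property. The results are:
\begin{itemize}
\item the geometric classification: Theorem~\ref{thm-sections};
\item the classification of convergent gains: Theorem~\ref{thm-main};
\item well-conditioned gains and diagonal gains: Corollary~\ref{cor-special}.
\end{itemize}

\subsection{Metrics with Conformally Hessian Plane Sections}

The equation $\kappa=0$ involves second derivatives of $g$. The key observation is that these can be eliminated by varying the plane. What remains is a condition on first derivatives, and it factors.

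\begin{lem}\label{lem-point}
Let $d\ge3$. If $\kappa_\theta(u,v)=0$ for all planes through $\theta$, then {\rm(H)} or {\rm(M)} holds at $\theta$.
\end{lem}

\begin{proof}
Use coordinates with $g(\theta)=I$. All tensors below are evaluated at $\theta$.

\smallskip\noindent\emph{Step 1: a factorization in three dimensions.}
Fix a three-dimensional subspace with orthonormal coordinates, and restrict all tensors to it. For $n\ne0$ in this subspace, let $Q=I-nn^\top/|n|^2$. Formula (\ref{eq-kappa}), applied to the plane $n^\perp$, gives
\[
 \varepsilon_{lkm}\,n_m\big[-Q_{ij}\,\partial_l\partial_jg_{ik}+Q_{ir}Q_{js}\,\partial_lg_{rs}\,\partial_jg_{ik}\big]=0,
\]
where $\varepsilon$ is the alternating symbol. Multiplying by $|n|^4$ gives a polynomial identity in $n$. Every term in it has a factor $|n|^2$, except the term in which both matrices $Q$ of the second product contribute $nn^\top$. Hence $|n|^2$ divides that term, which is
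\[
 \det(a,a',n),\qquad\text{where}\quad\langle a,u\rangle=\partial_ug(n,n),\quad\langle a',u\rangle=\partial_ng(n,u).
\]
Define the vector $w=w(n)$, linear in $n$, by $A(u,v;n)=\langle w,u\times v\rangle$. Then $\langle a-a',u\rangle=A(u,n;n)$, so $a-a'=n\times w$. Also $\langle a',n\rangle=q(n)$. Therefore
\[
 \det(a,a',n)=\langle n\times w,\ a'\times n\rangle=q(n)\,\langle w(n),n\rangle-|n|^2\langle w,a'\rangle .
\]
The polynomial $|n|^2$ is irreducible, so it divides $q(n)$ or $\langle w(n),n\rangle$.

Let $u_1,u_2,u_3$ be a positively oriented orthonormal basis of the subspace. In the first case, the complex extension of $q$ satisfies $q(u_1+iu_2)=0$. In the second case $\langle w(n),n\rangle$ is a constant multiple of $|n|^2$, so the three numbers
\[
 A(u_1,u_2;u_3),\qquad A(u_2,u_3;u_1),\qquad A(u_3,u_1;u_2)
\]
are equal. Their sum is zero by the definition of $A$, so they vanish. We conclude that
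\begin{equation}\label{eq-product}
 q(u_1+iu_2)\cdot A(u_1,u_2;u_3)=0\qquad\text{for every orthonormal triple in }\R^d .
\end{equation}

\smallskip\noindent\emph{Step 2: one factor vanishes identically.}
Regard $u_1,u_2,u_3$ as the first three columns of a matrix in $SO(d)$. Both factors in (\ref{eq-product}) are real-analytic functions on this connected group, so one of them is identically zero.

If it is the first factor, then $q$ vanishes on the complex quadric $\sum_kv_k^2=0$, whose points are the multiples of the vectors $u_1+iu_2$. The polynomial $\sum_kv_k^2$ is irreducible over $\mathbb{C}$ for $d\ge3$, so it divides $q$. This is (M).

If it is the second factor, then $W_g(u,v;w)=0$ whenever $u,v,w$ are mutually orthogonal. For an orthonormal basis $(u_k)$ and distinct $i,j,k$, we obtain
\[
 0=W_g(u_i,u_j+u_k;u_j-u_k)=W_g(u_i,u_j;u_j)-W_g(u_i,u_k;u_k).
\]
So the numbers $W_g(u_i,u_j;u_j)$, $j\ne i$, are equal. Their sum is zero because $W_g$ is trace-free. By antisymmetry in the first two arguments, all components of $W_g$ vanish. This is (H).
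\end{proof}

It remains to show that a metric cannot satisfy one condition in one region and only the other condition elsewhere.

\begin{thm}\label{thm-sections}
Every plane section of a smooth metric $g$ on $\Omega$ is conformally Hessian if and only if $g$ is conformally Hessian on $\Omega$ or conformally Monge on $\Omega$.
\end{thm}

\begin{proof}
A section of a Hessian metric is Hessian. A section of a Monge metric has $\eta^\Pi=0$, so $\tau^\Pi$ is exact by Lemma~\ref{lem-crit}(iv). This proves the ``if'' part.

For the converse we may assume $d\ge3$. Suppose first that $W_g\equiv0$. Restricting (H) to a plane shows that $\tau|_\Pi=\tau^\Pi$. Hence $\dd\tau=0$, and $g$ is conformally Hessian.

Otherwise, let $Y$ be the nonempty open set of points at which $W_g$ does not vanish to infinite order. The set $\{W_g\ne0\}$ is dense in $Y$. By Lemma~\ref{lem-point} and continuity, (M) holds on $Y$, and so $\eta|_\Pi=\eta^\Pi$ there. Lemma~\ref{lem-crit}(iv) gives $\dd\eta^\Pi=-\frac12\dd\tau^\Pi=0$ for every plane. Thus $\dd\eta=0$ on $Y$, and $g$ is conformally Monge on every ball contained in $Y$.

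Fix a connected component $Y_0$ of $Y$. By Lemma~\ref{lem-monge}, the Monge metrics on overlapping balls are positive constant multiples of the same polynomial. So there is one polynomial $h$ satisfying (\ref{eq-slide}) such that $h=fg$ on $Y_0$, with $f>0$. Extend $f$ smoothly to $\Omega$ by $f=\operatorname{tr}h/\operatorname{tr}g$.

Suppose that $Y_0$ has a boundary point $p$ in $\Omega$. Then $p\notin Y$, and $h-fg$ vanishes to infinite order at $p$. Applying (\ref{eq-slide}) with any $\theta\in Y_0$ shows that $h(p)\ne0$. Hence $f(p)>0$, and $h$ is positive definite near $p$. By Lemma~\ref{lem-crit}(iii), $W_h$ and $fW_g$ have the same Taylor series at $p$.

The components of $W_h$ are rational functions that are regular at $p$. They are not all identically zero, because $W_h=fW_g$ on $Y_0$. So their Taylor series at $p$ are not all zero, and $p\in Y$. This contradiction shows that $Y_0=\Omega$, and $g$ is conformally Monge.
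\end{proof}

\subsection{The Convergent Gains}

\begin{thm}\label{thm-main}
Let $K$ be a gain on an open convex set $\Omega\subset\R^d$, and fix $\lambda\in[0,1)$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] For every on-policy problem with $\td\in\Omega$, the ODE (\ref{eq-ode}) has no nonconstant periodic solution.
\item[\rm(b)] For every continuously differentiable $G:\Omega\to\R^d$ with negative definite Jacobian and a zero $\bar\theta$, each solution of $\dot\theta=K(\theta)G(\theta)$ that stays in a compact subset of $\Omega$ converges to $\bar\theta$.
\item[\rm(c)] $\kappa\equiv0$.
\item[\rm(d)] The metric $K^{-1}$ is conformally Hessian or conformally Monge.
\end{itemize}
If $\Omega=\R^d$, they are also equivalent to the following.
\begin{itemize}
\item[\rm(e)] For every negative definite $C$ and every $\td$, the point $\td$ is globally asymptotically stable for (\ref{eq-ode}).
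\end{itemize}
\end{thm}

\begin{proof}
Proposition~\ref{prop-cycle} gives (a)$\Rightarrow$(c), and Theorem~\ref{thm-sections} gives (c)$\Rightarrow$(d). By Proposition~\ref{prop-suff}, (d) implies (b), and also (e) when $\Omega=\R^d$. Each of (b) and (e) implies (a).
\end{proof}

\begin{cor}\label{cor-special}
Let $\Omega=\R^d$.
\begin{itemize}
\item[\rm(i)] If $d=2$, or if $K$ has bounded condition number, the conditions of Theorem~\ref{thm-main} hold exactly when $K^{-1}$ is conformally Hessian.
\item[\rm(ii)] If $K$ is diagonal, they hold exactly when $K_{ii}(\theta)=f(\theta)\,k_i(\theta_i)$ for smooth positive functions $f,k_1,\dots,k_d$.
\end{itemize}
\end{cor}

\begin{proof}
(i) For $d=2$, use condition (c). Suppose that $h$ is a Monge metric with bounded condition number. By (\ref{eq-slide}), $h_\theta(\theta,\theta)=h_0(\theta,\theta)$, so the smallest eigenvalue of $h$ is bounded above. Then $h$ is a bounded polynomial. It is therefore constant, and in particular Hessian.

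(ii) Let $i\ne j$. A Hessian metric satisfies $\partial_jh_{ii}=\partial_ih_{ij}$, and a Monge metric satisfies $\partial_jh_{ii}=-2\partial_ih_{ij}$. In either case, if $h$ is diagonal, $h_{ii}$ depends on $\theta_i$ alone. Conversely, every such diagonal metric is Hessian.
\end{proof}

\begin{example}
The gain $\operatorname{diag}(1+\theta_1^2+\theta_2^2,\ 1+\theta_1^2+\theta_2^2,\ 1+\theta_3^2)$ scales the stepsize of each of two blocks by a function of that block's norm. The ratio $K_{11}/K_{33}$ depends on $\theta_2$, so this gain cycles on some on-policy problem.
\end{example}

\begin{example}
Reparameterize a linear model by $\theta=(w_1,\ w_2+p(w_1))$, where $p$ is smooth. The set of representable value functions does not change. Here $g=\dd\theta_1^2+(\dd\theta_2-p'\,\dd\theta_1)^2$ and $\tau=p''\,(\dd\theta_2-p'\,\dd\theta_1)$, so $\dd\tau=p'''\,\dd\theta_1\wedge\dd\theta_2$. The mean ODE converges on all on-policy problems if and only if $p$ is a polynomial of degree at most two.
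\end{example}

\section{Convergence Analyses III: Almost Sure Convergence}\label{sec-as}

We now take $\Omega=\R^d$ and study the unconstrained iterates (\ref{eq-alg}). A periodic solution of the mean ODE would not by itself prevent their convergence, since noise could push them off it. The set $\T$ of Lemma~\ref{lem-embed} supplies the obstruction we need. The results are:
\begin{itemize}
\item a necessary and sufficient condition for almost sure convergence: Theorem~\ref{thm-as};
\item convergence with high probability in both families, without growth conditions: Theorem~\ref{thm-hp}.
\end{itemize}

\begin{assumption}\label{as-step}
The stepsizes are deterministic, positive and nonincreasing, with $\sum_n\alpha_n=\infty$ and $\|\alpha\|:=(\sum_n\alpha_n^2)^{1/2}<\infty$.
\end{assumption}

\begin{assumption}\label{as-reg}
The functions $\|K(\theta)\|$, $\|K(\theta)^{-1}\|$ and $(1+|\theta|)\,\|\nabla K(\theta)\|$ are bounded on $\R^d$.
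\end{assumption}

\begin{thm}\label{thm-as}
Let Assumptions~\ref{as-step} and~\ref{as-reg} hold.
\begin{itemize}
\item[\rm(i)] If $K^{-1}$ is conformally Hessian, then $\theta_n\to\td$ almost surely, for every on-policy problem and every initial condition.
\item[\rm(ii)] Otherwise there are an on-policy problem with value function $\Phi\td$, a nonempty open set of initial parameters, and constants $\delta,c>0$, none depending on the stepsizes, such that from each of these initial parameters
\[
 \Pr\big(|\theta_n-\td|\ge\delta\ \text{ for all }n\big)\ge1-c\|\alpha\| .
\]
\end{itemize}
\end{thm}

\begin{thm}\label{thm-hp}
Let Assumption~\ref{as-step} hold, and let $K^{-1}$ be conformally Hessian or conformally Monge on $\R^d$. For every on-policy problem and every $\theta_0$, there is a constant $c$, independent of the stepsizes, such that $\Pr(\theta_n\to\td)\ge1-c\|\alpha\|$.
\end{thm}

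\subsection{A Tracking Estimate}

The following lemma is a version of the usual ODE argument \cite{KY03}, with an error proportional to the size of the iterate. Here $F^t$ is the flow of (\ref{eq-ode}).

\begin{lem}\label{lem-track}
Under Assumptions~\ref{as-step} and~\ref{as-reg}, there are random variables $\Delta_n\ge\alpha_n$ with $\Delta_n\to0$ almost surely and $\E\sup_n\Delta_n\le c\|\alpha\|$, such that for every $T>0$,
\[
 |\theta_m-F^t(\theta_n)|\le c_T\,\Delta_n\,(1+|\theta_n|)\qquad\text{whenever } m\ge n \text{ and } t:=\sum_{k=n}^{m-1}\alpha_k\le T .
\]
The constants $c$ and $c_T$ do not depend on the stepsizes.
\end{lem}

\begin{proof}
Write $e_n\delta_n(\theta)=X_n\binom\theta1$ and $C(\theta-\td)=\bar X\binom\theta1$. The matrices $X_n$ are uniformly bounded. Each column has the form $e_n\,p(S_n,S_{n+1})$ for a scalar function $p$. Let $\bar p(s)=\sum_{s'}P_{ss'}p(s,s')$ and $u=(I-\gamma\lambda P)^{-1}\bar p$. Then
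\begin{align*}
 e_n\,p(S_n,S_{n+1})={}&\phi(S_{n+1})u(S_{n+1})+e_nu(S_n)-e_{n+1}u(S_{n+1})\\
 &+e_n\big[p(S_n,S_{n+1})+\gamma\lambda u(S_{n+1})-u(S_n)\big].
\end{align*}
The last term is a bounded martingale difference. The stationary mean of the first term is $\Phi^\top\Xi u$, the corresponding column of $\bar X$. Applying the Poisson equation of the finite chain to the first term, we obtain
\[
 X_n-\bar X=M_{n+1}+Y_n-Y_{n+1},
\]
with bounded martingale differences $M_n$ and bounded $Y_n$. Put
\[
 \Delta_n=\alpha_n+\sup_{m\ge n}\Big\|\sum_{k=n}^m\alpha_k(X_k-\bar X)\Big\| .
\]
The terms $Y_k$ contribute $O(\alpha_n)$, by summation by parts. The stated properties of $\Delta_n$ then follow from martingale convergence and Doob's inequality.

Let $H(\theta,X)=K(\theta)X\binom\theta1$. By Assumption~\ref{as-reg}, $|H(\theta,X)|\le c\|X\|(1+|\theta|)$, and $H$ is Lipschitz in $\theta$ with constant $c\|X\|$. In the window under consideration, the discrete Gronwall inequality gives
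\[
 1+|\theta_k|\le c_T(1+|\theta_n|),\qquad|\theta_{k+1}-\theta_k|\le c_T\,\alpha_k(1+|\theta_n|).
\]
Since $H$ is linear in $X$, another summation by parts gives
\[
 \Big|\sum_{k=n}^{m-1}\alpha_kH(\theta_k,X_k-\bar X)\Big|\le c_T\,\Delta_n(1+|\theta_n|).
\]
The local errors of the Euler scheme for the ODE sum to at most $c_T\alpha_n(1+|\theta_n|)$. Gronwall's inequality completes the proof.
\end{proof}

\subsection{Convergence Proofs}

We translate coordinates so that $\td=0$. Given $T$, once $\alpha_n\le1$ we can choose indices $n_0<n_1<\cdots$ such that the stepsizes between consecutive indices sum to a number in $[T,T+1]$. We call these \emph{$T$-spaced indices}.

\begin{proof}[Proof of Theorem~\ref{thm-as}]
(i) We first show that the flow contracts uniformly at all scales. Let $\nabla^2\psi=fg$ with $\psi(0)=0$ and $\nabla\psi(0)=0$, and define $D$ by (\ref{eq-D}). Since $\dd\log f=-\tau$, Assumption~\ref{as-reg} gives $|\nabla\log f|\le c/(1+|\theta|)$. As $d\ge2$, the values of $f$ on an annulus $\{r/4\le|\theta|\le r\}$ are therefore within a constant factor of each other, uniformly in $r$. By the integral in (\ref{eq-D}), the same is true of $D$.

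Let $x(s)$, $0\le s\le2\pi$, be a circle centered at the origin and passing through $\theta$, parameterized by angle. Since $x''=-x$, integrating $(\psi\circ x)''$ over a period gives
\[
 \int_0^{2\pi}\langle\nabla\psi(x),x\rangle\,ds=\int_0^{2\pi}f(x)\,g_x(x',x')\,ds .
\]
We have $D(x)\le\langle\nabla\psi(x),x\rangle$ because $\psi\ge0$. It follows that $D(\theta)\le cf(\theta)|\theta|^2$. Along (\ref{eq-ode}), therefore,
\[
 \dot D=f(\theta)\langle\theta,C\theta\rangle\le-cD .
\]
On the other hand, $D$ increases along rays, so $|\theta'|\ge|\theta|/4$ implies $D(\theta')\ge cD(\theta)$. Hence there is a $T$ such that $|F^t(\theta)|\le|\theta|/4$ for all $\theta$ and all $t\ge T$.

Along $T$-spaced indices, Lemma~\ref{lem-track} gives
\[
 |\theta_{n_{j+1}}|\le\tfrac14|\theta_{n_j}|+c\,\Delta_{n_j}(1+|\theta_{n_j}|).
\]
Thus $\theta_{n_j}\to0$ almost surely. The same lemma and the bound $|F^t(\theta)|\le e^{ct}|\theta|$ control the iterates in between.

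(ii) By Corollary~\ref{cor-special}(i), $\kappa\not\equiv0$. Assumption~\ref{as-reg} is preserved by affine changes of coordinates. We may therefore take $C$, $\T$ and $\delta$ from Lemma~\ref{lem-embed}, and realize $C$ by Lemma~\ref{lem-real}. Let $c_2$ be the constant of Lemma~\ref{lem-track} for $T=2$. By Markov's inequality, the event
\[
 \sup\nolimits_n\Delta_n\le\min\{1,\delta/c_2\}
\]
has probability at least $1-c\|\alpha\|$. On this event take $1$-spaced indices with $n_0=0$, and let $\theta_0\in\T$. Lemmas~\ref{lem-embed}(ii) and~\ref{lem-track} show by induction that $\theta_{n_j}\in\T$ for all $j$. They also show that $|\theta_n|\ge\delta$ for all intermediate $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-hp}]
Let $B$ be the closed ball of radius $1+|\theta_0|$ about the origin. By Proposition~\ref{prop-suff}(ii), the origin is globally asymptotically stable. So the forward orbit $O$ of $B$ is bounded, and $F^t\to0$ uniformly on $B$. Choose $T$ such that $F^t(B)\subset\frac12B$ for $t\ge T$. With a cutoff function, modify $K$ outside the unit neighborhood of $O$ so that it satisfies Assumption~\ref{as-reg}.

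Apply Lemma~\ref{lem-track} to the modified algorithm. If $\sup_n\Delta_n$ is below a fixed small constant, its iterates lie in $B$ at $T$-spaced indices with $n_0=0$, and they always stay within distance one of $O$. They then coincide with the original iterates. This event has probability at least $1-c\|\alpha\|$.

Given $\epsilon>0$, choose $T'$ such that $|F^t|\le\epsilon$ on $B$ for $t\ge T'$. Every sufficiently late iterate follows some $n_j$ by a time in $[T',T'+T+1]$. Since $\Delta_n\to0$, Lemma~\ref{lem-track} gives $\limsup_n|\theta_n|\le\epsilon$ almost surely on the event above.
\end{proof}

\section{Discussion}\label{sec-disc}

We have shown that the convergence guarantee of linear TD learning extends to exactly two families of smooth geometries. Among well-conditioned gains only mirror descent remains, so the class of geometries in \cite[Theorem 4.2]{Yu17} cannot be enlarged there except by a change of time. Theorem~\ref{thm-main} also shows that on-policy TD problems are a complete test for monotone dynamics: if a gain never cycles on them, its compact trajectories converge for every vector field that has a zero and a negative definite Jacobian.

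No such restriction applies to the two-time-scale gradient-based algorithms of \cite{Yu17}. With a gain inserted, their unconstrained slow ODE is a Riemannian gradient flow of the projected Bellman error, which decreases for every $K$. The same is true of on-policy TD(1), where $C$ is symmetric. Gradient-based methods thus allow more freedom in the choice of geometry even in the on-policy case.

Several questions remain open. Our on-policy examples use discount factors close to $1$, and we have not classified the gains that work on-policy for one fixed discount factor; for off-policy TD(0) with a negative definite mean matrix, Remark~\ref{rem-off} settles this. For nonconstant Monge metrics, we have proved global convergence of the ODE and convergence of the iterates with high probability, but not almost sure boundedness of the unconstrained iterates. Finally, the gain of an overparameterized network can depend on weights that are not determined by $\theta$. Our classification does not cover that case.

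\end{document}
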